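\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\def\R{\mathbb{R}}
\def\cH{\mathcal H}
\def\cF{\mathcal F}
\def\cD{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Empirical Risk Minimization at Nesterov's Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training, or \textit{robust empirical risk minimization} (RERM), is the standard way to learn a robust classifier. Even with tolerance and smooth decision boundaries, its best general guarantees exceed the non-robust sample complexity by a factor of the ambient dimension $d$. We determine, up to logarithms, when this factor is necessary and what replaces it otherwise. Consider smooth scores of pseudo-dimension $v$ with radius of curvature at least $\alpha$, and Euclidean perturbations of radius $r$. If $r<\alpha$, tolerant RERM learns from $\tilde O(v\sqrt\kappa/\epsilon^2)$ samples, where $\kappa=\alpha/(\alpha-r)$, and in high dimension no proper learner does better. If $r>\alpha$, the answer jumps to $\tilde\Theta(vd/\epsilon^2)$. The factor $\sqrt\kappa$ is the number of steps that Nesterov's accelerated method takes to find an adversarial example, and both of our bounds convert iteration complexity into sample complexity. For the regular classes of \citet{BHKYC}, where only the VC dimension $v$ is bounded, we show that the answer for $r\le\alpha$ is $\tilde\Theta(v(1+dr/\alpha)/\epsilon^2)$.
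\end{abstract}

\section{Introduction}

A robust classifier must label a test point $x$ correctly along with every point in a region $U_x$ of possible perturbations. In practice such classifiers are obtained by \textit{robust empirical risk minimization} (RERM), which picks a single hypothesis with the least robust training error. Theory has mostly gone a different way. RERM can fail on VC classes, and so can every \textit{proper} learner, meaning every learner whose output lies in the class \citep{MHS}. Improper majority votes, on the other hand, are now known to match the non-robust sample complexity \citep{Mon26,HS26}.

\citet{BHKYC} showed that geometry can rescue RERM. They work in the \textit{tolerant} model of \citet{APU23}, where the learner competes with the best loss over regions enlarged by $\gamma>0$. They call a class \textit{$\alpha$-regular} if each hypothesis is constant on some ball of radius $\alpha$ containing any given point. For such a class over $\R^d$ with VC dimension $v$, they prove that a variant of RERM needs $\tilde O(vd/\epsilon^2)$ samples. Since $d$ may be the number of pixels in an image, this is far from the non-robust rate, and the bound does not improve when the perturbations are tiny or the boundaries are nearly flat. They leave open what is necessary for RERM to succeed, and whether a joint condition on the class and the regions would do better.

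This leads to our question: \textit{how does the geometry of the decision boundaries and the perturbations determine the statistical price of RERM?}

We find that the price is the number of adaptive rounds it takes to find an adversarial example. Our main results concern classifiers $\mathrm{sign}(f)$ given by real-valued scores. Call $f$ \textit{$(\alpha,G)$-regular} if $\nabla f$ is $\frac1\alpha$-Lipschitz and $1\le\|\nabla f\|\le G$ on the decision boundary. This is the usual sufficient condition for the boundary to have reach at least $\alpha$. For $r<\alpha$ put
\[
\kappa=\frac{\alpha}{\alpha-r}.
\]
We say that learning has \textit{cost} $K$ if its sample complexity is of order $(K+\log\frac1\delta)/\epsilon^2$. Thus non-robust learning has cost $O(v)$. Throughout, $C$ and $c$ denote large and small positive absolute constants.

\begin{thm}[Limits of Proper Learning]\label{thm:lower}
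Let $U_x=B(x,r)$ and $d\ge2$. In each case below there is a class of $(\alpha,C)$-regular scores on $\R^d$, of pseudo-dimension at most $v$, on which every proper $\gamma$-tolerant learner has the stated cost.
\begin{itemize}
\item[(a)] \textbf{Near the reach.} If $\frac\alpha2\le r<\alpha$, $\gamma\le c\alpha/\kappa^4$, $d\ge(\alpha/\gamma)^2$ and $v\ge C\log\frac\alpha\gamma$, the cost is
\[
\Omega\Big(v\sqrt\kappa\,\log\frac\alpha\gamma\Big).
\]
\item[(b)] \textbf{Beyond the reach.} If $r>\alpha$, $\gamma\le c\min\{\alpha,(r-\alpha)^2/\alpha\}$ and $v\ge C$, the cost is $\Omega\big(vd\log\frac{(r-\alpha)^2}{\alpha\gamma}\big)$.
\item[(c)] \textbf{Tolerance is necessary.} If $0<r\le\alpha$, $\gamma\le cr^2/\alpha$ and $v\ge C$, the cost is $\Omega\big(v\log\frac{r^2}{\alpha\gamma}\big)$. For $\gamma=0$, some such class is not properly learnable at all.
\end{itemize}
\end{thm}

Part (b) matches the bound of \citet{BHKYC}. Below the reach, we show that plain RERM on the enlarged regions matches part (a). This holds for all \textit{$r$-round} regions, by which we mean nonempty intersections of closed balls of radius $r$. Examples are balls of radius at most $r$ and ellipsoids whose radii of curvature are at most $r$. The regions may vary arbitrarily with $x$.

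\begin{thm}[Tolerant RERM below the Reach]\label{thm:upper}
Let $\cF$ be a class of $(\alpha,G)$-regular scores on $\R^d$ with pseudo-dimension $v$. Suppose that every $U_x$ is $r$-round, where $r<\alpha$. Then for $0<\gamma\le\alpha$, tolerant RERM has cost
\[
O\Big(v\sqrt\kappa\,\log^2\frac{2dG\kappa\alpha}{\gamma}\Big).
\]
\end{thm}

The joint condition is therefore that \textit{the perturbations are more curved than the decision boundary}. For $r\le0.99\alpha$, robustness costs RERM only logarithmic factors. The worst-case cost diverges like $(\alpha-r)^{-1/2}$ as $r$ approaches $\alpha$, and becomes linear in $d$ once $r$ exceeds $\alpha$. In the range of Theorem~\ref{thm:lower}(a), with $d$ polynomial in $\alpha/\gamma$, the two bounds differ by one logarithm. A lower bound at one tolerance holds at all smaller ones, so the factor $\sqrt\kappa$ is needed already in dimension $\mathrm{poly}(\kappa)$.

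The square root comes from optimization. Finding an adversarial example reduces to a convex problem with condition number $O(\kappa)$. We solve it by Nesterov's method and show that each iteration adds only $\tilde O(v)$ to the cost. The learner never runs this attack; it appears only in the analysis. Conversely, we arrange many copies of Nesterov's hard function along a tree. The resulting class has small pseudo-dimension, yet each level of the tree gives the learner more to learn.

Theorem~\ref{thm:upper} assumes more than \citet{BHKYC} do, since it bounds the complexity of the scores and not just of their signs. We also settle the question for balls under their assumptions.

\begin{thm}[Regular VC Classes]\label{thm:vc}
Let $U_x=B(x,r)$ and $0<\gamma\le\alpha$. If $r\le\alpha/32$, then on every $\alpha$-regular class of VC dimension $v$, tolerant RERM has cost
\[
O\Big(v\Big(\frac{dr}{\alpha}+\log^2\frac{2d\alpha}{\gamma}\Big)\Big).
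\]
If $r\le\alpha$ and $v\ge C\log\frac{2\alpha}r$, there is an $\alpha$-regular class of VC dimension at most $v$ on which every proper $\gamma$-tolerant learner has cost $\Omega\big(v(1+\frac{dr}\alpha)/\log\frac{2\alpha}r\big)$.
\end{thm}

For $\alpha/32<r\le\alpha$ the lower bound is matched by the known cost $\tilde O(vd)$. Finally, roundness matters. Without it, the transition occurs at the much smaller scale $\sqrt{\alpha\gamma}$.

\begin{thm}[Arbitrary Regions]\label{thm:arb}
Let $0<\gamma\le\alpha/12$. If every $U_x$ has diameter at most $\sqrt{\alpha\gamma/3}$, then on $(\alpha,G)$-regular scores of pseudo-dimension $v$, tolerant RERM has cost $O(v\log\frac{dG\alpha}\gamma)$. If the $U_x$ are $\ell_\infty$ balls of Euclidean diameter $D\ge C\sqrt{\alpha\gamma}$, $d\ge2$ and $v\ge C$, then on some class of $(\alpha,C)$-regular scores of pseudo-dimension at most $v$, every proper $\gamma$-tolerant learner has cost $\Omega(vd\log\frac{D^2}{\alpha\gamma})$.
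\end{thm}

Our bounds are tight in the worst case over classes, and a particular class may be easier. It remains open to remove the last logarithm, and to find the rate when $d$ is only a small power of $\kappa$. The second question appears to be tied to the parallel complexity of convex optimization in moderate dimension.

\section{Related Work}

Tolerant learning is due to \citet{APU23}. Proper tolerant learning under regularity assumptions was studied by \citet{BHKYC} and \citet{RST}, and \citet{APU25} remove regularity by smoothing the output of RERM. For Euclidean balls these bounds all carry a factor of $d$. The improper learners of \citet{Mon26} and \citet{HS26} need neither this factor nor tolerance, so our lower bounds measure the price of properness. \citet{HS26} also give a proper realizable bound in terms of the projection number, a parameter that regularity does not control. Without tolerance, RERM is known to succeed for halfspaces \citep{CBM}, finite regions \citep{AKM}, and margin classes of finite VC dimension \citep{APU20}. In the related strategic model, \citet{FMNRS} obtain learnability from o-minimal definability. Theorem~\ref{thm:lower}(c) shows that bounded curvature cannot replace such assumptions.

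\citet{APU20} connected attacks to robust learning by showing that a query-efficient perfect adversary yields a compression-based learner for properly compressible classes. Our Lemma~\ref{lem:attack} is in this spirit, but it concerns RERM, and it is linear in the number of rounds and logarithmic in the queries per round. Its proof is the stage-by-stage counting used for neural networks \citep{BMM}.

Several other ingredients are borrowed. \citet{SND} and \citet{SF} use bounded curvature to make a penalized attack problem convex. The accelerated method and the chain-shaped hard function are from \citet{Nes}, and flattening the links of the chain near zero follows \citet{WS}. Giving each hypothesis its own adversarial examples is the idea of \citet{MHS}. The label-only attack of Appendix~\ref{app:vc} resembles those of \citet{CJW} and \citet{RMFD}, and the curvature scale $1/(dr)$ appears in the study of random noise by \citet{FMF}.

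\section{Preliminaries}

Norms are Euclidean, and $B(x,r)$ is the closed ball. Given regions $U=\{U_x\subseteq\R^d\}$, the robust loss $\ell_U(h,(x,y))$ is $1$ if $h(z)\ne y$ for some $z\in U_x$, and $0$ otherwise. Its averages over a distribution and a sample are $\ell_U(h,\cD)$ and $\ell_U(h,S)$. The set of points within distance $\gamma$ of $U_x$ is $U_x^\gamma$. We make the customary measurability assumptions.

\subsection{Tolerant PAC-learning}

\begin{defn}
A learner for $(\cH,U)$ is \textbf{$\gamma$-tolerant} with sample complexity $m(\epsilon,\delta)$ if, for every $\cD$ and $n\ge m(\epsilon,\delta)$, its output $\hat h$ on $S\sim\cD^n$ satisfies
\[
\ell_U(\hat h,\cD)\le\inf_{h\in\cH}\ell_{U^\gamma}(h,\cD)+\epsilon
\]
with probability at least $1-\delta$. \textbf{Tolerant RERM} outputs an arbitrary minimizer of $\ell_{U^\gamma}(\cdot,S)$ over $\cH$.
\end{defn}

This is the algorithm of \citet{BHKYC} with a fixed enlargement in place of a random one. We use the fundamental theorem of PAC learning \citep[Theorem 6.8]{SSBD}: for a class of VC dimension $k\ge1$, uniform convergence has cost $O(k)$, and agnostic learning has cost $\Omega(k)$. All lower bounds are for $\epsilon,\delta\le c$.

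\subsection{Regular classes and regular scores}

\begin{defn}
A class $\cH$ is \textbf{$\alpha$-regular} if, for each $h\in\cH$, every point lies in a closed ball of radius $\alpha$ on which $h$ is constant. A score $f:\R^d\to\R$ is \textbf{$(\alpha,G)$-regular} if $\nabla f$ exists and is $\frac1\alpha$-Lipschitz, and $1\le\|\nabla f(z)\|\le G$ whenever $f(z)=0$.
\end{defn}

The classifier $h_f$ equals $+1$ where $f\ge0$ and $-1$ elsewhere, and learning $\cF$ means learning $\{h_f:f\in\cF\}$. The \textbf{pseudo-dimension} of $\cF$ is the VC dimension of the maps $(z,t)\mapsto\mathbf 1[f(z)\ge t]$. For $\pm1$-valued functions it equals the VC dimension. We always take $v\ge1$.

Replacing $f$ by $f(\alpha\,\cdot)/\alpha$ and dividing all lengths by $\alpha$, \textit{we take $\alpha=1$ in all proofs}. A function is \textit{$L$-smooth} if its gradient is $L$-Lipschitz. A regular score then satisfies
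\begin{equation}\label{eq:taylor}
|f(z+u)-f(z)-\ip{\nabla f(z)}u|\le\tfrac12\|u\|^2 .
\end{equation}
In particular, each zero of $f$ is touched by an open unit ball of either sign, so $h_f$ is $\alpha'$-regular for all $\alpha'<1$.

\section{Proper Learning on Regular Score Classes}\label{sec:lower}

All of our lower bounds embed ordinary learning of a large cube into proper robust learning.

\begin{lem}\label{lem:cube}
Let $\cH=\{h_\tau:\tau\in\{0,1\}^k\}$. Suppose there are points $x_{i,b}$, for $i\in[k]$ and $b\in\{0,1\}$, with
\[
\ell_U(h_\tau,(x_{i,b},-1))=\ell_{U^\gamma}(h_\tau,(x_{i,b},-1))=\mathbf 1[\tau_i\ne b].
\]
Then every proper $\gamma$-tolerant learner has cost $\Omega(k)$.
\end{lem}

\begin{proof}
Encode the labeled example $(i,b)$ as $(x_{i,b},-1)$. A proper tolerant learner becomes an agnostic learner for all functions $[k]\to\{0,1\}$.
\end{proof}

\subsection{Gadgets}

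Write points of $\R^d$ as $(z,t)\in\R^{d-1}\times\R$. Our scores have the form $g(z)-t$, so they are negative exactly above the graph of $g$.

\begin{defn}
An \textbf{$(N,w)$-gadget} for a compact set $K\subset\R^d$ consists of functions $g_j,\tilde g_j:\R^{d-1}\to\R$, $j\in[N]$, with the following properties.
\begin{enumerate}
\item All of them are $1$-smooth and $O(1)$-Lipschitz, and equal a common constant outside some ball.
\item The class $\{g_j\}$ has pseudo-dimension at most $w$, and the sets $\{g_j\ne\tilde g_j\}$ are pairwise disjoint.
\item $K^\gamma$ lies strictly above the graph of $g_j$, and some point of $K$ lies on or below the graph of $\tilde g_j$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:glue}
Let $U_x=x+K_0$, and suppose a translate $K$ of $K_0$ has an $(N,w)$-gadget, where $N\ge2$ and $w\ge1$. For $v\ge Cw$ there is a class of $(1,C)$-regular scores, of pseudo-dimension at most $v$, on which proper $\gamma$-tolerant learning has cost $\Omega(\frac vw\log N)$.
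\end{lem}

\begin{proof}
Shift everything vertically so that the common constant is $0$. Let $k=\lfloor\log_2N\rfloor$, and index $2^k$ of the pairs $(g_j,\tilde g_j)$ by $\tau\in\{0,1\}^k$. Take a ball around the origin whose interior contains all the supports and the projection of $K^\gamma$. Place $2k$ disjoint copies of it at centers $c_{i,b}$, and call these copies a \textit{group}. On the copy at $c_{i,b}$ define
\[
F_\tau(z)=\begin{cases}g_\tau(z-c_{i,b})&\text{if }\tau_i=b,\\ \tilde g_\tau(z-c_{i,b})&\text{if }\tau_i\ne b,\end{cases}
\]
and let $F_\tau=0$ elsewhere.

Suppose $\{F_\tau\}$ shatters $n\ge w$ point--threshold pairs. At any one point, $F_\tau$ differs from the shifted $g_\tau$ for at most one $\tau$. Sauer's lemma gives $2^n\le n+(en/w)^w$, so $n\le Cw$.

Now take $p=\lfloor v/(Cw)\rfloor$ disjoint groups, and let $F$ range over all sums of one function from each. The part of a shattered set that lies in a group is shattered by that group, so the pseudo-dimension is at most $v$. The scores $F(z)-t$ have the same pseudo-dimension and are $(1,C)$-regular. By property 3, the points whose regions are $K+(c_{i,b},0)$ satisfy Lemma~\ref{lem:cube} with a cube of dimension $pk$.
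\end{proof}

We will obtain $\tilde g_j$ by adding a translate of the bump
\[
\beta_\nu(z)=6\gamma\Big(1-\frac{\nu\|z\|^2}{49\gamma}\Big)_+^2 .
\]
The Hessian of a radial function $p(\|z\|)$ has eigenvalues $p''(s)$ and $p'(s)/s$, where $s=\|z\|$. It follows that for $\gamma,\nu\le1$ the bump is $\nu$-smooth. It is also $2$-Lipschitz, and it vanishes for $\|z\|\ge7\sqrt{\gamma/\nu}$.

For balls, it now suffices to find many graphs that touch a sphere at separated points. Put
\[
\rho=r+2\gamma,\qquad \Gamma(z)=\rho-\sqrt{\rho^2-\|z\|^2}\quad(\|z\|\le\rho).
\]

\begin{lem}\label{lem:tangent}
Let $\gamma\le\min\{1,r/4\}$ and $0<\nu<1$. Let $g_1,\dots,g_N$ be $(1-\nu)$-smooth and $O(1)$-Lipschitz, equal a common constant outside a ball, and have pseudo-dimension at most $w$. Suppose $g_j\le\Gamma$ on $B(0,\rho)$, with equality at a point $z_j\in B(0,\rho/2)$. If the $z_j$ are pairwise at least $14\sqrt{\gamma/\nu}$ apart, then $K=B((0,\rho),r)$ has an $(N,w)$-gadget.
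\end{lem}

\begin{proof}
Let $\tilde g_j=g_j+\beta_\nu(\cdot-z_j)$. Properties 1 and 2 are immediate. The ball $K^\gamma$ has radius less than $\rho$, so it lies strictly above the graph of $\Gamma$. The squared distance from $(z_j,\tilde g_j(z_j))$ to the center of $K$ is
\[
\rho^2-12\gamma\sqrt{\rho^2-\|z_j\|^2}+36\gamma^2\le\rho^2-10\gamma\rho+6\gamma\rho\le r^2,
\]
where we used $\gamma\le\rho/6$.
\end{proof}

Fix a smooth radial cutoff $\chi$ that equals $1$ on $B(0,2)$ and $0$ outside $B(0,3)$. Its value, gradient and Hessian are bounded independently of $d$.

\subsection{Proof of Theorem \ref{thm:lower}(b) and (c)}

\paragraph{Part (b).} Beyond the reach, a single graph can follow the sphere along a whole cap. Let $\nu=\frac14(1-\frac1r)$ and $s_0=\rho\sqrt\nu\le\rho/2$. View $\Gamma$ as a function of $s=\|z\|$. On $[0,s_0]$,
\[
0\le\Gamma''\le\rho^{-1}(1-\nu)^{-3/2}\le(1-4\nu)(1-\nu)^{-3/2}\le1-\nu .
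\]
Let $g$ be the radial function with $g(0)=0$ and radial derivative $\Gamma'(\min\{s,(2s_0-s)_+\})$. It is $(1-\nu)$-smooth, $1$-Lipschitz, and constant for $s\ge2s_0$. Moreover $g\le\Gamma$, with equality on $B(0,s_0)$.

Take every $g_j$ equal to $g$, and let the $z_j$ be a maximal $14\sqrt{\gamma/\nu}$-separated subset of $B(0,s_0)$. Comparing volumes gives $N\ge\big(\frac{r-1}{56\sqrt\gamma}\big)^{d-1}$. Lemmas~\ref{lem:tangent} and~\ref{lem:glue} with $w=1$ finish the proof. \hfill$\square$

\paragraph{Part (c).} Let $\nu=\frac12$. Choose $N\ge\rho/(20\sqrt\gamma)$ points $z_j\in B(0,\rho/2)$ on the first coordinate axis, spaced $20\sqrt\gamma$ apart. Let $\ell_j\le\Gamma$ be the tangent plane of $\Gamma$ at $z_j$, and set
\[
g_j(z)=2+\chi(z/C_0)\,(\ell_j(z)-2).
\]
The slopes and intercepts of the $\ell_j$ are bounded. Hence $g_j$ is $O(1)$-Lipschitz and $O(1/C_0)$-smooth, and we choose the constant $C_0\ge1$ to make it $\frac12$-smooth. Since $\rho\le2$, we have $g_j=\ell_j$ on $B(0,\rho)$. The $g_j$ lie in a two-dimensional affine space, so $w=2$ suffices. Lemmas~\ref{lem:tangent} and~\ref{lem:glue} give the bound.

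For $\gamma=0$, take a sequence of tolerances tending to $0$. Build one group for each as in Lemma~\ref{lem:glue}, in disjoint parts of space, and take the \textit{union} of the resulting classes. On a shattered set, some function has the pattern opposite to that of the zero function. The set therefore lies within one group, so the union has pseudo-dimension $O(1)$. The examples of a group lie at height $\rho-2\le0$, so hypotheses from other groups misclassify all of them and are of no use to the learner. Lemma~\ref{lem:cube} thus applies with cubes of unbounded dimension. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}(a)}

If $\kappa$ is at most an absolute constant, the claim follows from part (c). Assume then that $\kappa$ is large, and let $\nu=1/\kappa=1-r$, so that $\gamma\le\nu^4$. We build one graph for each leaf of a tree of depth $\Theta(\sqrt\kappa\log\frac1\gamma)$. The point where a graph touches the sphere depends on the whole path to its leaf, while the values at any fixed point depend on only a few nodes of the tree.

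\paragraph{Parameters.} Let $L\le\frac1{16}$ be a small absolute constant, fixed below, and put
\[
\lambda=\sqrt{6\nu/L}\le\tfrac12,\qquad a_t=\nu(1-\lambda)^t .
\]
Let $T$ be the largest integer with $a_T\ge14\sqrt{\gamma/\nu}$. Since $\gamma^{-1/8}\le\nu^{3/2}/\sqrt\gamma\le\gamma^{-1/2}$, we have $T=\Theta(\sqrt\kappa\log\frac1\gamma)$. Write $a=(a_1,\dots,a_T)$, so that $\|a\|^2\le\nu^2/\lambda\le\nu$. Define
\[
\rho_*=\sqrt{\rho^2-\|a\|^2},\qquad \mu=\frac1{\rho_*}-(1-\nu).
\]
As $1-3\nu\le\rho_*^2\le1$, we have $0<\mu\le3\nu$. Hence $\mu/L\le\lambda^2/2$.

\paragraph{The chain.} For $t\in[T]$ let $A_t=a_t+\dots+a_T\le a_t/\lambda$, and put
\[
\theta_t=a_{t-1}-a_t-\frac{\mu A_t}L\ \ge\ \frac{\lambda a_t}2\ \ge\ 18\sqrt\gamma .
\]
For $s\in\R^T$, with the convention $s_0=a_0$, define
\[
\Psi(s)=\frac L2\sum_{t=1}^T(s_{t-1}-s_t-\theta_t)_+^2 .
\]
This function is convex and $4L$-smooth. At $s=a$ the $t$-th bracket equals $\mu A_t/L$. With $A_{T+1}=0$, this gives $\partial_t\Psi(a)=-\mu A_t+\mu A_{t+1}$. In other words,
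\begin{equation}\label{eq:stat}
\nabla\Psi(a)=-\mu a .
\end{equation}

\paragraph{The tree.} We need the following lemma, which is proved in Appendix~\ref{app:spread}.

\begin{lem}\label{lem:spread}
Let $0<\beta\le1$ and $n\ge16\ln(4N)/\beta$. There are unit vectors $u_1,\dots,u_N\in\R^n$, at pairwise distance at least $1$, such that for every $z\ne0$ at most $4/\beta$ of them satisfy $|\ip z{u_j}|\ge\sqrt\beta\,\|z\|$.
\end{lem}

Let $q=\lceil1/\gamma\rceil$, and take the complete $q$-ary tree of depth $T$. It has $N=q^T$ leaves. Give each level $t\in[T]$ its own block of $\lceil16\ln(4N)/\gamma\rceil$ coordinates. This uses $O(\kappa\gamma^{-1}\log^3\frac1\gamma)\le\gamma^{-2}-1\le d-1$ coordinates in all. Assign to the nodes $\pi$ of each level unit vectors $u_\pi$ in that level's block, using Lemma~\ref{lem:spread} with $\beta=\gamma$.

For a leaf $\sigma$, let $\sigma_t$ be its ancestor at level $t$, so that $\sigma_T=\sigma$. Put
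\[
\Psi_\sigma(z)=\Psi\big(\ip z{u_{\sigma_1}},\dots,\ip z{u_{\sigma_T}}\big),\qquad z_\sigma=\sum_{t=1}^Ta_tu_{\sigma_t}.
\]
The vectors along a path are orthonormal. So $\Psi_\sigma$ is convex and $4L$-smooth, and $\|z_\sigma\|=\|a\|\le\rho/2$. The last block alone shows that distinct $z_\sigma$ are at least $a_T\ge14\sqrt{\gamma/\nu}$ apart. Finally, let $p(0)=0$ and $p'(s)=(1-\nu)\min\{s,(3-s/2)_+\}$, and define
\[
g_\sigma(z)=p(\|z\|)-\chi(z/3)\Psi_\sigma(z)+c_0 ,
\]
where $c_0$ is chosen below. We verify the remaining hypotheses of Lemma~\ref{lem:tangent}.

\paragraph{Smoothness.} The gradient of $g_\sigma$ is locally Lipschitz, so it is enough to bound the Hessian almost everywhere. For $\|z\|<6$ the cutoff equals $1$, and the Hessian of $p(\|z\|)$ has eigenvalues in $[-\frac12,1-\nu]$. Those of $g_\sigma$ therefore lie in $[-\frac12-4L,1-\nu]$.

For $\|z\|\ge6$ the first term is constant. On $B(0,9)$ we have $0\le\Psi_\sigma\le2L(a_0^2+\|z\|^2)=O(L)$ and $\|\nabla\Psi_\sigma\|\le\sqrt{8L\Psi_\sigma}=O(L)$. So the second term has Hessian $O(L)$, and we fix $L$ to make its norm at most $\frac12$. Thus $g_\sigma$ is $(1-\nu)$-smooth and $O(1)$-Lipschitz, and it equals $p(6)+c_0$ outside $B(0,9)$.

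\paragraph{Tangency.} The function $\Gamma$ is convex in the variable $\|z\|^2$, with derivative $1/(2\rho_*)$ at $\|a\|^2$. So for some number $c_1$ we have $\Gamma(z)\ge c_1+\|z\|^2/(2\rho_*)$, with equality when $\|z\|=\|a\|$. On $B(0,\rho)$ we have $p(\|z\|)=\frac{1-\nu}2\|z\|^2$, and hence
\[
\Gamma(z)-g_\sigma(z)\ \ge\ c_1-c_0+\frac\mu2\|z\|^2+\Psi_\sigma(z),
\]
with equality at $z_\sigma$. The right side is convex, and by \eqref{eq:stat} it is minimized at $z_\sigma$. Its minimum is $c_1-c_0+\frac\mu2\|a\|^2+\Psi(a)$, which does not depend on $\sigma$. Choose $c_0$ to make this zero. Then $g_\sigma\le\Gamma$, with equality at $z_\sigma$.

\paragraph{Pseudo-dimension.} Only points $z\in B(0,9)$ matter. Call a node $\pi$ \textit{active} at $z$ if it is the root or if $|\ip z{u_\pi}|\ge9\sqrt\gamma$. By Lemma~\ref{lem:spread}, each level has at most $4/\gamma$ active nodes. Let $\mathcal T(z)$ consist of the active nodes and their children. Then
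\[
|\mathcal T(z)|\le J:=(q+1)(1+4T/\gamma)\le\gamma^{-C}.
\]
If $\sigma_t\notin\mathcal T(z)$, then neither $\sigma_t$ nor its parent is active. As $\theta_t\ge18\sqrt\gamma$, the $t$-th term of $\Psi_\sigma(z)$ vanishes.

Now take $n$ points, and let $\mathcal T$ be the union of their sets $\mathcal T(z)$. Consider the deepest node of $\mathcal T$ on the path to $\sigma$. This node determines the path above it, and all deeper terms of $\Psi_\sigma$ vanish at all $n$ points. It therefore determines the values of $g_\sigma$ at all $n$ points. So there are at most $nJ$ vectors of values, and shattering requires $2^n\le nJ$. The pseudo-dimension is at most $w=C\log\frac1\gamma$.

Lemmas~\ref{lem:tangent} and~\ref{lem:glue} now give cost $\Omega(\frac vwT\log q)=\Omega(v\sqrt\kappa\log\frac1\gamma)$. \hfill$\square$

\section{Tolerant RERM and Parallel Attacks}

We turn to upper bounds. A \textit{query} to $f$ is a pair $(z,t)$, and its answer is $\mathbf 1[f(z)\ge t]$. The query $(z,0)$ reveals the label $h_f(z)$.

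\begin{defn}
A \textbf{$(Q_1,\dots,Q_T)$-attack} is a deterministic procedure that receives $(x,y)$ and queries an unknown $f\in\cF$ in $T$ rounds. In round $t$ it asks at most $Q_t\ge1$ queries, which may depend on the answers from earlier rounds. It \textbf{succeeds} if it queries the label of a point $z\in U_x^\gamma$ with $h_f(z)\ne y$. It is \textbf{complete} if it succeeds whenever $\ell_U(h_f,(x,y))=1$.
\end{defn}

An attack knows $U$ and all parameters, and its computation is unrestricted.

\begin{lem}\label{lem:attack}
If $\cF$ has pseudo-dimension $v$ and admits a complete $(Q_1,\dots,Q_T)$-attack, then tolerant RERM has cost $O\big(v\sum_{t=1}^T\log(2TQ_t)\big)$.
\end{lem}

\begin{proof}
Let $A_f(x,y)\in\{0,1\}$ indicate success. Then $\ell_U(h_f,\cdot)\le A_f\le\ell_{U^\gamma}(h_f,\cdot)$.

Suppose $\{A_f:f\in\cF\}$ shatters $n\ge v$ examples, and run the attack on all of them at once. Given the answers before round $t$, the at most $nQ_t$ queries of that round are fixed. By Sauer's lemma they have at most $(enQ_t/v)^v$ possible answer vectors. Therefore $2^n\le\prod_t(enQ_t/v)^v$. With $n=vTu$, this reads
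\[
u\le\log_2u+\frac1T\sum_t\log_2(eTQ_t).
\]
Since $\log_2u\le\frac23u$, we get $n\le3v\sum_t\log_2(eTQ_t)$.

Fix $h^*$ in the class whose $U^\gamma$-loss is within $\epsilon/3$ of the infimum, and let $\hat h=h_{\hat f}$ be the output of tolerant RERM. Apply uniform convergence to $\{A_f\}$ and Hoeffding's inequality to $h^*$. At the stated cost, with probability $1-\delta$,
\begin{align*}
\ell_U(\hat h,\cD)\le\mathbb E_{\cD}A_{\hat f}\le\mathbb E_SA_{\hat f}+\tfrac\epsilon3&\le\ell_{U^\gamma}(\hat h,S)+\tfrac\epsilon3\\
&\le\ell_{U^\gamma}(h^*,S)+\tfrac\epsilon3\le\ell_{U^\gamma}(h^*,\cD)+\tfrac{2\epsilon}3.\qedhere
\end{align*}
\end{proof}

As a first example, take a regular class, regions of diameter $D$, and $\gamma\le1$. A misclassified point of $U_x$ lies in a misclassified ball of radius $\gamma/2$ inside $U_x^\gamma$. Querying a $\frac\gamma2$-net of $U_x^\gamma$ is therefore a complete one-round attack. This recovers the cost $O(vd\log(2+D/\gamma))$ of \citet{BHKYC}. We will save the factor $d$ by using more rounds, each of which computes a gradient.

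\begin{lem}\label{lem:grad}
Given $p\in\R^d$, $R\ge1$ and $0<\xi\le1$, there is one round of $\mathrm{poly}(d,G,R,1/\xi)$ queries that determines $f(p)$ and $\nabla f(p)$ to within $\xi$, for every $(1,G)$-regular $f$ with a zero in $B(p,R)$.
\end{lem}

\begin{proof}
Let $s=\xi/(2\sqrt d)$. By \eqref{eq:taylor}, $|f|\le G(R+1)+(R+1)^2$ at the points $p,p+se_1,\dots,p+se_d$. Query each of them with thresholds spaced $s^2/2$ apart over this range. The resulting difference quotients are within $s+s/2$ of the partial derivatives.
\end{proof}

\section{Tolerant PAC Learning for Regular Score Classes}

We now prove Theorem~\ref{thm:upper} by giving a complete attack with $\tilde O(\sqrt\kappa)$ rounds. Fix $(x,y)$ and write $\varphi=yf$ and $\mu=1-r=1/\kappa$.

\subsection{A convex problem}

Let $U_x$ be the intersection of the balls $B(o,r)$ over centers $o\in\mathcal O$. Define
\[
R(z)=\sup_{o\in\mathcal O}\|z-o\|,\qquad \omega(z)=\tfrac12R(z)^2 .
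\]
Then $U_x=\{R\le r\}$. The function $\omega-\frac12\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Let $z_0\in U_x$ be the unique minimizer of $\omega$. The attack first queries the label of $z_0$. For completeness we may therefore assume that $z_0$ is classified correctly and some other point of $U_x$ is not.

\begin{lem}\label{lem:convex}
There are $\eta\in[0,r]$ and $z^*\in U_x$ such that $\varphi(z^*)=0$, $\eta\|\nabla\varphi(z^*)\|\le r$, and $z^*$ minimizes $\Phi=\Phi_1+\Phi_2$, where
\[
\Phi_1=\tfrac12\|\cdot\|^2+\eta\varphi,\qquad\Phi_2=\omega-\tfrac12\|\cdot\|^2 .
\]
The function $\Phi_1$ is $2$-smooth and $\mu$-strongly convex.
\end{lem}

\begin{proof}
Let $z^*$ minimize $\omega$ over the closed set $\{\varphi\le0\}$. This set meets $U_x$, so $z^*\in U_x$. If $\varphi(z^*)<0$, then $z^*$ is a local minimizer of $\omega$ and so equals $z_0$, which is classified correctly. Hence $\varphi(z^*)=0$, and $\|\nabla\varphi(z^*)\|\ge1$.

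If $\ip{\nabla\varphi(z^*)}{z-z^*}<0$, an initial piece of the segment from $z^*$ to $z$ lies in $\{\varphi\le0\}$. By convexity, $\omega(z)\ge\omega(z^*)$. So $z^*$ minimizes $\omega$ over a halfspace with outer normal $\nabla\varphi(z^*)$. It follows that $-\eta\nabla\varphi(z^*)\in\partial\omega(z^*)$ for some $\eta\ge0$.

Since $R$ is $1$-Lipschitz, subgradients of $\omega$ at $z^*$ have norm at most $R(z^*)\le r$. Thus $\eta\le\eta\|\nabla\varphi(z^*)\|\le r$. The claims about $\Phi_1$ follow because $\varphi$ is $1$-smooth. Finally, $\Phi$ is convex and $0\in\partial\Phi(z^*)$.
\end{proof}

The attack knows $\Phi_2$, so it can use the accelerated proximal gradient method. Let $\theta=\sqrt{\mu/2}$. One step takes a pair $(z,w)$ to $(z^+,w^+)$, where
\begin{align*}
p&=\frac{z+\theta w}{1+\theta},& z^+&=\arg\min_u\ \Phi_2(u)+\big\|u-p+\tfrac12\nabla\Phi_1(p)\big\|^2,\\
g&=2(p-z^+),& w^+&=(1-\theta)w+\theta p-\frac\theta\mu g .
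\end{align*}
Our gradients will be inexact, so we need the standard analysis in its one-step form.

\begin{lem}\label{lem:nesterov}
Let $E(z,w)=\Phi(z)-\Phi(z^*)+\frac\mu2\|w-z^*\|^2$. Then $E(z^+,w^+)\le(1-\theta)E(z,w)$ for all $z,w$.
\end{lem}

\begin{proof}
We have $g-\nabla\Phi_1(p)\in\partial\Phi_2(z^+)$. Together with smoothness and strong convexity of $\Phi_1$, this gives, for every $u$,
\[
\Phi(z^+)\le\Phi(u)-\ip g{u-p}-\tfrac14\|g\|^2-\tfrac\mu2\|u-p\|^2 .
\]
Let $\bar w=(1-\theta)w+\theta p$. Average the cases $u=z$ and $u=z^*$ with weights $1-\theta$ and $\theta$. Since $z-p=\theta(p-w)$, we obtain
\[
\Phi(z^+)-\Phi(z^*)\le(1-\theta)(\Phi(z)-\Phi(z^*))+\theta\ip g{\bar w-z^*}-\tfrac14\|g\|^2-\tfrac{\theta\mu}2\|p-z^*\|^2 .
\]
We also have
\[
\tfrac\mu2\|w^+-z^*\|^2=\tfrac\mu2\|\bar w-z^*\|^2-\theta\ip g{\bar w-z^*}+\tfrac14\|g\|^2 .
\]
Add these, and use $\|\bar w-z^*\|^2\le(1-\theta)\|w-z^*\|^2+\theta\|p-z^*\|^2$.
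\end{proof}

\subsection{Our attack}

Set
\begin{gather*}
s=\min\Big\{\frac\gamma2,\frac1{\sqrt d}\Big\},\qquad\zeta=\frac s{4\sqrt d\,(G+2)},\qquad R_0=\sqrt{14\kappa},\\
\xi=c\,\zeta^2\kappa^{-5/2},\qquad T=\Big\lceil C\sqrt\kappa\log\frac\kappa\zeta\Big\rceil .
\end{gather*}
The attack does not know $\eta$. It takes a $\frac{\xi}{2(G+R_0)}$-net of $[0,r]$, and does the following in parallel for every $\hat\eta$ in the net.
\begin{enumerate}
\item Start from $(z_0,z_0)$ and take $T$ accelerated steps. In each step, replace $\nabla\Phi_1(p)$ by $p+\hat\eta\hat g$, where $\hat g$ is the estimate of $\nabla\varphi(p)$ from Lemma~\ref{lem:grad} with radius $R_0$ and accuracy $\xi/2$.
\item Let $(z_T,w_T)$ be the last pair. Query the labels of $z_T\pm se_k$ for all $k\in[d]$.
\end{enumerate}
When the hypothesis of Lemma~\ref{lem:grad} fails, the estimate may be arbitrary, but the number of queries is the same.

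\subsection{Proof of Theorem \ref{thm:upper}}

Consider the run whose $\hat\eta$ is closest to $\eta$, and let $E_t$ be its value of $E$ after $t$ steps. We have $\|z_0-z^*\|\le2$ and $\omega(z_0)\le\omega(z^*)$. By \eqref{eq:taylor} and Lemma~\ref{lem:convex}, $\eta\varphi(z_0)\le4$. Hence $E_0\le6$.

Suppose $E_t\le7$. By strong convexity, $z_t$ and $w_t$ lie in $B(z^*,R_0)$, and so does $p$. Thus Lemma~\ref{lem:grad} applies, and $\|\nabla\varphi(p)\|\le G+R_0$. The vector used in place of $\nabla\Phi_1(p)$ therefore has error at most $\xi$. Proximal maps are nonexpansive, so this error moves $z^+$ by at most $\xi/2$, and $w^+$ by at most $\theta\xi/\mu\le\sqrt\kappa\,\xi\le1$.

By Lemma~\ref{lem:nesterov}, the exact successors lie in $B(z^*,R_0)$. On $B(z^*,R_0+1)$ both $\omega$ and $\eta\varphi$ are $(R_0+2)$-Lipschitz, so $E$ is $O(\sqrt\kappa)$-Lipschitz there in each argument. We conclude that
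\[
E_{t+1}\le(1-\theta)E_t+O(\kappa\xi).
\]
By induction, $E_t\le6(1-\theta)^t+O(\kappa^{3/2}\xi)\le7$ for all $t$. Our choices of $\xi$ and $T$ give $E_T\le\mu\zeta^2/2$, and hence $\|z_T-z^*\|\le\zeta$.

Some partial derivative of $\varphi$ at $z^*$ has magnitude at least $1/\sqrt d$. For the corresponding $k$ and a suitable sign,
\[
\varphi(z^*\pm se_k)\le-\frac s{\sqrt d}+\frac{s^2}2\le-\frac s{2\sqrt d}.
\]
As $\varphi$ is $(G+2)$-Lipschitz on $B(z^*,2)$, it follows that $\varphi(z_T\pm se_k)<0$. This point is misclassified and lies within $s+\zeta\le\gamma$ of $z^*\in U_x$. So the attack is complete.

Let $\Lambda=\log(2dG\kappa/\gamma)$. The attack has $O(\sqrt\kappa\,\Lambda)$ rounds with $e^{O(\Lambda)}$ queries each. Lemma~\ref{lem:attack} gives cost $O(v\sqrt\kappa\,\Lambda^2)$. \hfill$\square$

\appendix

\section{Proof of Theorem \ref{thm:vc}}\label{app:vc}

Here an attack sees only labels. The term $dr$ pays for finding one point with the opposite label. After that, the attack converges geometrically.

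\subsection{The upper bound}

Let $h$ be $1$-regular, and let $M$ be the topological boundary of $h^{-1}(+1)$.

\begin{lem}\label{lem:normal}
Each $p\in M$ has a unit vector $n(p)$ with the following property: if $|\ip{n(p)}u|>\frac12\|u\|^2$, then $p+u\notin M$ and $h(p+u)=\mathrm{sign}\ip{n(p)}u$. Moreover, $\|n(p)-n(q)\|\le\|p-q\|$ for all $p,q\in M$.
\end{lem}

\begin{proof}
Take positive points tending to $p$, and positive unit balls that contain them. Along a subsequence the centers converge, which gives a positive open unit ball with $p$ in its closure. In the same way we get a negative one. The two are disjoint, so their centers are $p\pm n(p)$ for a unit vector $n(p)$. This is the first claim.

Balls of opposite signs at $p$ and $q$ are disjoint, so $\|n(p)+n(q)\pm(p-q)\|\ge2$. Squaring and adding gives $\|n(p)+n(q)\|^2+\|p-q\|^2\ge4$, which is the second claim.
\end{proof}

By symmetry take $y=-1$. The attack queries $x$, so we may assume that $h(x)=-1$ and that $B(x,r)$ contains a positive point. Let $z^*$ be a point of $M$ nearest to $x$, at distance $\rho\le r\le\frac1{32}$, and let $n^*=n(z^*)$. The open ball of radius $\rho$ around $x$ is negative, so it misses the positive ball at $z^*$. Hence $z^*=x+\rho n^*$. Put $\xi=\min\{\gamma,\frac18\}$ and $s=\xi/(16d)$.

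\paragraph{Finding a positive point.} Let $b=\lfloor1/(32r)\rfloor$. Split the coordinates into at most $b$ nonempty blocks of size at most $\lceil d/b\rceil$, and take a $1$-net of the unit sphere of each block. This gives at most $d\,3^{\lceil d/b\rceil}$ unit vectors $\theta$. Query all the points $x+\theta/(8\sqrt b)$.

The projection of $n^*$ to some block has norm at least $1/\sqrt b$, so some $\theta$ has $\ip{n^*}\theta\ge1/(2\sqrt b)$. Write its query point as $z^*+u$. Then
\[
\ip{n^*}u\ge\frac1{16b}-\rho\ge\frac1{32b}>\frac12\Big(\frac1{64b}+\rho^2\Big)\ge\frac12\|u\|^2 .
\]
So this round finds a positive point within $\frac18$ of $x$.

\paragraph{Line search.} Given a segment of length at most $1$ whose endpoints have different labels, query points spaced at most $s^2$ apart along it. In one round this finds a point $\hat p$ within $s^2$ of some $p\in M$ on the segment.

\paragraph{Estimating a normal.} Given such a point $\hat p$, query $\hat p+su$ for all $u\in([-2,2]\cap s\mathbb Z)^d$ with at most two nonzero entries. Each query is within $4s$ of $p$. By Lemma~\ref{lem:normal}, the vector $n=n(p)$ has the following property: the answer is $\mathrm{sign}\ip nu$ whenever $|\ip nu|>9s$. Let $\hat n$ be any unit vector with this property.

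Suppose that $\Delta=n_j\hat n_k-n_k\hat n_j$ had $|\Delta|>11s$ for some $j,k$. The vector $u=(n_k+\hat n_k)e_j-(n_j+\hat n_j)e_k$ satisfies $\ip nu=\Delta=-\ip{\hat n}u$. Rounding $u$ to the grid changes each product by at most $2s$, which contradicts the property. So by Lagrange's identity, the sine of the angle between $n$ and $\hat n$ is at most $11sd$. One of $\pm\hat n$ is therefore within $16sd=\xi$ of $n(p)$.

\paragraph{Iterating.} A line search between $x$ and the positive point locates $p_0\in M$ with $\|p_0-z^*\|\le\frac14$. Suppose $p_t$ has been located and $\|p_t-z^*\|\le\frac14$. Estimate its normal by $\hat n$, and locate $p_{t+1}$ by a line search between $x-\hat n/8$ and $x+\hat n/8$. The sign of $\hat n$ does not affect this segment, so we may assume that
\[
e:=\|\hat n-n^*\|\le\|p_t-z^*\|+\xi\le\tfrac12 .
\]
Write $x+(\rho+\tau)\hat n=z^*+u$, so that $u=\tau\hat n+\rho(\hat n-n^*)$ and $\ip{n^*}u=\tau-(\tau+\rho)e^2/2$. If $\rho e<|\tau|\le\frac14$, then
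\[
|\ip{n^*}u-\tau|\le\tfrac38|\tau|\qquad\text{and}\qquad\tfrac12\|u\|^2\le2\tau^2\le\tfrac12|\tau| .
\]
By Lemma~\ref{lem:normal}, such a point is outside $M$ and has label $\mathrm{sign}(\tau)$. So the endpoints of the segment have different labels, and $p_{t+1}$ has $|\tau|\le\rho e$. It follows that
\[
\|p_{t+1}-z^*\|\le2\rho e\le\tfrac1{16}\big(\|p_t-z^*\|+\xi\big).
\]

After $O(\log\frac1\xi)$ iterations we have $e\le2\xi$. Now query both points $x\pm(r+\xi)\hat n$, which lie in $U_x^\gamma$. One of them has $\tau\in[\xi,\frac14]$ and is therefore positive. So the attack is complete. One of its rounds has $d\,e^{O(1+dr)}$ queries, and the other $O(\log\frac2\gamma)$ rounds have $\mathrm{poly}(2d/\gamma)$ queries each. Lemma~\ref{lem:attack} gives the upper bound.

\subsection{The lower bound}

Suppose first that $dr\ge C$. Lemma~\ref{lem:spread} with $\beta=r/2$ gives unit vectors $u_\tau\in\R^d$, indexed by $\tau\in\{0,1\}^k$, where $k=\Omega(dr)$. Choose $2k$ points $x_{i,b}$ far apart. Let $h_\tau$ be positive exactly on the balls
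\[
B\big(x_{i,b}+(1+r)u_\tau,\,1\big)\qquad\text{with }\tau_i\ne b .
\]
Each such ball touches $B(x_{i,b},r)$, so the hypothesis of Lemma~\ref{lem:cube} holds. The class is $1$-regular. Indeed, a negative point lies on the boundary of a negative unit ball that points away from the nearest positive ball.

If $x_{i,b}+z$ lies in the displayed ball, then $z\ne0$ and
\[
2(1+r)\ip z{u_\tau}\ge\|z\|^2+2r+r^2\ge2\|z\|\sqrt{2r+r^2}.
\]
This gives $\ip z{u_\tau}\ge\sqrt{r/2}\,\|z\|$. So at most $8/r$ hypotheses are positive at any point, and the VC dimension is at most $w=1+\log_2(8/r)$. Place $\lfloor v/w\rfloor$ copies of the construction far apart, and choose $\tau$ independently in each. The VC dimension is at most $v$, and Lemma~\ref{lem:cube} gives cost $\Omega(vdr/w)$.

If $dr<C$, use $v$ copies with $k=1$ and $u_\tau=e_1$. Each copy has two hypotheses, so the VC dimension is at most $v$, and the cost is $\Omega(v)$. \hfill$\square$

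\section{Proof of Theorem \ref{thm:arb}}

For the upper bound, one linearization suffices. Let $D=\sqrt{\gamma/3}\le\frac16$, $\xi=D^2/100$ and $\varphi=yf$. Pick $z_0\in U_x$ and query its label. We may assume that it is correct and that some $z'\in U_x$ is misclassified. Then $\varphi$ has a zero within $D$ of $z_0$, so $\|\nabla\varphi(z_0)\|\ge\frac56$. By Lemma~\ref{lem:grad} and \eqref{eq:taylor}, one round yields an affine function $\lambda$ with $\|\nabla\lambda\|\ge\frac45$ and
\[
|\varphi(z)-\lambda(z)|\le\tfrac12\|z-z_0\|^2+2\xi\qquad\text{on }B(z_0,1).
\]
Choose $\hat z\in U_x$ with $\lambda(\hat z)\le\inf_{U_x}\lambda+\xi$. Comparing with $z'$ gives $\lambda(\hat z)\le\frac12D^2+3\xi$. Query the label of $\tilde z=\hat z-\gamma\nabla\lambda/\|\nabla\lambda\|\in U_x^\gamma$. Since $\gamma=3D^2\le D/2$,
\[
\varphi(\tilde z)\le\tfrac12D^2+3\xi-\tfrac{12}5D^2+\tfrac98D^2+2\xi<0 .
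\]
This is a complete attack with three rounds of $\mathrm{poly}(dG/\gamma)$ queries, and Lemma~\ref{lem:attack} applies.

For the lower bound, let $K$ be an axis-parallel cube of side $D/\sqrt d$ whose bottom face is at height $2\gamma$. Let $z_1,\dots,z_N$ be a maximal $14\sqrt\gamma$-separated subset of the projection of that face. A ball of radius $a$ in $\R^{d-1}$ has volume at most $(6a/\sqrt d)^{d-1}$, so $N\ge\big(\frac D{84\sqrt\gamma}\big)^{d-1}$. The functions $g_j=0$ and $\tilde g_j=\beta_1(\cdot-z_j)$ form an $(N,1)$-gadget for $K$. Lemma~\ref{lem:glue} finishes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}

Draw the $u_j$ independently and uniformly from $\{\pm1/\sqrt n\}^n$. By Hoeffding's inequality, a given pair has inner product above $\frac12$ with probability at most $e^{-n/8}\le(4N)^{-2}$. So all pairwise distances are at least $1$, except with probability less than $\frac12$.

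Let $k=\lceil4/\beta\rceil$. If $k$ of the vectors satisfy the inequality for one $z$, then some signed sum of them has norm at least $k\sqrt\beta$. For fixed indices and signs, the squared norm of the sum is $\frac kn\sum_{i=1}^nX_i^2$, where the $X_i$ are independent and each is a sum of $k$ random signs divided by $\sqrt k$. The even moments of $X_i$ are at most those of a standard Gaussian, so $\mathbb Ee^{X_i^2/4}\le\sqrt2$. Since $k\beta\ge4$,
\[
\Pr\Big[\sum_iX_i^2\ge nk\beta\Big]\le2^{n/2}e^{-nk\beta/4}\le e^{-nk\beta/8}\le(4N)^{-2k}.
\]
There are at most $(2N)^k$ choices of indices and signs. So, except with probability less than $\frac12$, every $z\ne0$ has at most $k-1\le4/\beta$ such vectors. Both properties therefore hold for some draw. \hfill$\square$

\end{document}
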